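# Randomized Linear Classifiers That Cannot Be Reverse Engineered

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear classifier can be copied by anyone who is allowed to query it. A long-standing proposal is to answer each query with a classifier drawn at random. This defense appears to face a tradeoff: accurate classifiers resemble one another, so randomizing among them should hide little. We show that against computationally bounded attackers the tradeoff can disappear. Assuming subexponential hardness of Learning with Errors, we construct tasks in dimension $d$ and efficiently computable families of $k$ linear classifiers, each with error $o(1)$. When every query is answered by a uniformly chosen member, any attacker with running time up to nearly $\sqrt k$ produces a copy with error $1/2-o(1)$. This holds for $k$ up to quasi-polynomial in $d$. The attacker may sample the data and adaptively query arbitrary points, while the defender keeps no state and picks the classifier without looking at the query. Conversely, every scheme over $k$ linear classifiers can be reverse engineered in time polynomial in $d$ and $k$. Thus $\omega(\log d)$ random bits per query are necessary on every task, and sufficient on some, to defeat all polynomial-time attackers.

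**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning

**Keywords**

Adversarial classification, model extraction, randomization, learning with errors

## 1. INTRODUCTION

A classifier that filters spam, detects intrusions or is sold as a service must answer queries from people who would like to copy it. Lowd and Meek [18] showed that linear classifiers are easily reverse engineered in this way, and Tramèr et al. [25] carried out such attacks on commercial services. Nelson et al. [20] asked what happens when the classifier is randomized. Vorobeychik and Li [26] studied the defense in which each input is labeled by a classifier drawn at random from a collection. They proved that if the classifiers have error at most $\epsilon$ and come from efficiently (agnostically) learnable classes, the scheme can be efficiently copied with error $2\epsilon$. They went on to optimize the resulting tradeoff between accuracy and security. Linear classifiers are not believed to be agnostically learnable, however, so the basic case was left open. Can randomizing among accurate linear classifiers prevent reverse engineering?

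Subsequent work falls into two groups. The first proposes and attacks concrete schemes. Alabdulmohsin et al. [1] draw the weights from a Gaussian distribution, and Chandrasekaran et al. [6] break this defense. Chen et al. [8] extract one-hidden-layer networks with queries, and suggest that suitable noise in the responses might make extraction provably hard. The second group proves hardness by letting the defender do things that a linear classifier cannot. Agnostic learning of linear classifiers from random examples is hard under standard assumptions [9, 10, 24], and queries can be made useless by refusing inputs that lack a signature [3] or lie outside a fixed list [11]. Most recently, Ghazi et al. [13] gave two provable defenses. One answers only on a list, and both the task and the defense depend on the attacker. The other is a fixed defense under the uniform distribution, but it protects hashed parities, remembers every query, and uses a random oracle. These arguments do not apply to a random linear classifier, which can neither verify a signature nor consult a list, and must answer linear combinations of legitimate inputs according to its weights.

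We show that the answer is nevertheless yes. Under a standard lattice assumption, we construct tasks on which uniform randomization among linear classifiers of vanishing error leaves every efficient attacker with error $1/2-o(1)$. One stateless defense works against all attackers, and no random oracle is used. To our knowledge, this is the first proof that a randomized linear classifier can withstand unrestricted queries. We also determine how much randomization is needed: up to polynomial factors, the security attainable with $k$ classifiers is $k^{\Theta(1)}$, for $k$ up to quasi-polynomial. The tasks are designed for the purpose, so this is a possibility result rather than a practical defense.

The proof rests on two new tools. The first is a random linear test under which a query receives an informative answer only if it is essentially a combination of a few signed inputs. The second is a random low-degree polynomial that computes the label, but whose joint values on any few inputs reveal nothing about the defender's secret.

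## 2. REVERSE ENGINEERING WITH QUERIES

### 2.1 Schemes with Few Classifiers

A *linear classifier* is a function $h(x)=\mathbf 1[w\cdot x>\theta]$ on $\mathbb R^d$, with $w\in\mathbb Z^d$ and $\theta\in\mathbb Z+\frac12$. Inputs follow a distribution $\mathcal P$ on $\mathbb Z^d$, and $\bar h$ denotes the ground truth. As in [26], a *scheme* consists of classifiers $h_1,\dots,h_k$ and a probability vector $\vec p$. It answers each query $x$ with $h_i(x)$ for an independently drawn $i\sim\vec p$.

**Definition 2.1.** *An* attacker *may draw inputs from $\mathcal P$ and adaptively query the scheme at arbitrary rational vectors. It then outputs a circuit $g$, which has no further access to the scheme. Its* error *is $\Pr_{x\sim\mathcal P,\,i\sim\vec p}[g(x)\ne h_i(x)]$. Its* size *is its size as a randomized oracle circuit.*

This gives the attacker everything allowed in [26], together with queries. The copy $g$ need not be linear. We first record that polynomially many classifiers never suffice.

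**Theorem 2.1.** *Suppose that all weights, thresholds and input coordinates have at most $B$ bits. For every $\gamma\in(0,1)$ there is an attacker running in time $\mathrm{poly}(d,k,B,1/\gamma)$ which, for every $\mathcal P$ and every scheme over $k$ linear classifiers, achieves error within $\gamma$ of the smallest possible with probability at least $0.99$.*

All proofs appear in the appendix. Theorem 2.1 adapts familiar line-search methods [4, 17, 18], and we include it to show that our main result is tight.

### 2.2 Schemes with Many Classifiers

An attacker who could minimize empirical error over linear classifiers would defeat any accurate scheme, so a computational assumption is needed. We use Learning with Errors (LWE) [21]. Let $\chi$ be the discrete Gaussian on $\mathbb Z$ whose width is a large constant times $\sqrt n$, conditioned on absolute value at most $n$. The conditioning changes the distribution by only $2^{-\Omega(n)}$.

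**Assumption 2.1.** *There is $\alpha\in(1/2,1)$ such that the following holds for every $m=n^{O(1)}$, every prime $q$ with $n^2\le q\le n^{O(1)}$, and all large $n$. For uniform $A\in\mathbb F_q^{n\times m}$ and $s\in\mathbb F_q^n$, and $\nu\sim\chi^m$, no circuit of size $2^{n^\alpha}$ distinguishes $(A,A^\top s+\nu)$ from uniform with advantage $2^{-n^\alpha}$.*

Subexponential lattice assumptions of this kind also underlie the hardness results of [10, 24], in which the attacker has no queries. Our main result is the following.

**Theorem 2.2.** *Under Assumption 2.1 there is $\lambda>0$ with the following property. Fix an integer $C\ge1$, let $d$ be sufficiently large, put $\epsilon=(\log d)^{-C}$, and let $k\le 2^{(\log d)^{1+\lambda}}$ be a power of two. A randomized $\mathrm{poly}(d)$-time setup algorithm outputs a sampler for a distribution $\mathcal P$ on $\{0,1\}^d$, and a circuit mapping each $i\le k$ to a linear classifier $h_i$ with $O(\log^2d)$-bit weights, such that:*

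*(a) With probability $1-d^{-\omega(1)}$, every $h_i$ has error at most $\epsilon$ with respect to the linear ground truth $\bar h=h_1$.*

*(b) Against the uniform scheme over $h_1,\dots,h_k$, every attacker of size at most $\epsilon\sqrt k$ has expected error at least $1/2-\epsilon$. The expectation is over the setup and the attack.*

In particular, any superpolynomial $k$ in this range defeats all polynomial-time attackers, while the defender runs in polynomial time.

The theorem has a direct reading in the baseline model of [26]. There the defender maximizes $\beta\Sigma_A-(1-\beta)\Sigma_D$, where $\Sigma_A$ and $\Sigma_D$ are the errors of the attacker and the defender. No scheme can exceed $\beta/2$, since the attacker can guess. If $\Sigma_A$ is measured against efficient attackers, uniform randomization attains $\beta/2-O(\epsilon)$ on our tasks.

The defender can also be made to obtain the scheme by learning. Hence efficient learning from correctly labeled data does not imply efficient reverse engineering, even for linear classifiers.

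**Corollary 2.3.** *Under Assumption 2.1 there is a polynomial-time learner which, given examples of any linear classifier under any distribution on $\{0,1\}^d$, outputs with high probability a scheme of linear classifiers with error at most $\epsilon$. There is also an efficiently samplable family of such tasks on which every polynomial-size attacker has expected error $1/2-o(1)$ against the learner's output.*

## 3. THE CLASSIFICATION TASK

### 3.1 Parameters and Standard Tools

Logarithms are to base 2. Fix $\alpha'\in(1/2,\alpha)$ and $\lambda>0$ with $(1+\lambda)\alpha'<\alpha$. Set
$$n=\lceil(\log d)^{1/\alpha'}\rceil,\qquad \eta=n^{-C},\qquad R=2^n,\qquad \delta=R^{-3}.$$
Then $\eta=o(\epsilon)$, $n\le\log^2d$, $2^{\tilde O(\sqrt n)}=d^{o(1)}$, and $dk=2^{o(n^\alpha)}$. We call a quantity *negligible* if it is $2^{-\Omega(n)}$, and two distributions *close* if their statistical distance is negligible. Gaussians are implemented with polynomially many bits and truncated at $n$ standard deviations. This changes our integer-valued outputs negligibly, and we ignore it.

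Assumption 2.1 gives a subexponentially secure one-way function. After a polynomial increase in their security parameters, the standard constructions [14, 15, 22] give a pseudorandom function and a signature scheme unforgeable under chosen-message attack. Both run in time $\mathrm{poly}(n)$ and resist circuits of size $2^n$ up to advantage $2^{-n}$. We use signatures on messages of $n^2$ bits.

Let $m$ be the power of two in $[n\log^2n,\,2n\log^2n)$. Let $\ell=\mathrm{poly}(n)$ be a power of two specified in Section 3.2. Put
$$\tau=16\ell n/\eta,\qquad \sigma=m^3,\qquad \sigma'=m^5\tau,$$
and let $q$ be a prime between $m^9\tau^4\ell$ and $2m^9\tau^4\ell$. All of these are polynomial in $n$. We need the following known facts about lattices.

**Lemma 3.1.** *A $\mathrm{poly}(n)$-time algorithm outputs a matrix $A\in\mathbb F_q^{n\times m}$ that is close to uniform, together with a trapdoor. Except with negligible probability, the trapdoor allows efficient sampling of* keys *$e=(e',1)\in\mathbb Z^m$ with $Ae=0 \bmod q$, such that:*

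*(i) $\|e\|_2\le m^4$, except with negligible probability;*

*(ii) the sum of $e'$ and an independent $\mathcal N(0,\sigma^2I)$ vector is close to $\mathcal N(0,2\sigma^2I)$.*

Here the first $m-1$ columns of $A$ are generated with a short basis [2], and the last column is uniform. The vector $e'$ is a discrete Gaussian of width $\sqrt{2\pi}\sigma$ on the appropriate lattice coset, sampled by [5, Lemma 2.3]. This width is well above the smoothing parameter for error $2^{-n}$ [12, Lemma 3.1]. Thus (i) follows from [19, Lemma 4.4] and (ii) from [21, Claim 3.9]. In the lemmas below we fix a matrix and trapdoor for which these conclusions hold.

### 3.2 Records

The setup algorithm generates $A$, its trapdoor, and a signature key pair. A label $y\in\{0,1\}$ is encrypted as in [12]:
$$c=A^\top s+\nu+(0,\dots,0,y\lfloor q/2\rfloor)\in\mathbb F_q^m, \tag{1}$$
with $s$ uniform and $\nu\sim\chi^m$. We call $(y,\nu)$ an *opening* of $c$. For every key $e$,
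$$e\cdot c= y\lfloor q/2\rfloor+e\cdot\nu \pmod q. \tag{2}$$

Let $\hat c_u=\sum_{i=1}^mc_iu^{i-1}$, for $u=1,\dots,2m$, be the Reed–Solomon encoding of $c$. Consider a circuit of fan-in two that takes $c$ and a signature, checks that $c$ is well formed and correctly signed, and computes $\hat c$. Its size is bounded by a polynomial in $n$ that does not depend on the exponent of $q$, and we choose $\ell$ above this bound.

A *record* is a string $z\in\{0,1\}^\ell$. It is *valid* if it lists the wire values of an accepting computation, padded with zeros. Validity is a conjunction of constraints on at most three bits each. A valid record is *genuine* if its ciphertext has the form (1) with $\|\nu\|_\infty\le n$.

### 3.3 Features

Arrange the positions of a record as the leaves of a complete binary tree. If the substring of $z$ under a node $v$ is $\omega_0\cdots\omega_{|v|-1}$, define
$$H_{v,j}(z)=\sum_i\omega_ij^i\in\mathbb F_q\qquad(j\in\mathbb F_q),$$
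with $0^0=1$. We write $H_j$ for the hash at the root. Two distinct substrings have equal hashes for fewer than $\ell$ values of $j$.

Introduce a Boolean variable $X_{v,j,a}$ for each node $v$ and each $j,a\in\mathbb F_q$. A record assigns it the value $\mathbf 1[H_{v,j}(z)=a]$, so exactly $(2\ell-1)q$ variables equal 1. All polynomials in these variables are real and are reduced by $X^2=X$. We write $P(z)$ for the value of $P$ at this assignment, and $|P|$ for the sum of the absolute values of its coefficients. Put
$$K=\lceil\sqrt m\log n\rceil,\qquad D_0=4K(\lceil\log q\rceil+\log 2m),\qquad D=D_0+5\log\ell+6.$$

The feature vector $\phi(z)$ lists $M(z)$ for all monomials $M$ of degree at most $D$. Its length is $d_0=2^{\tilde O(\sqrt n)}$. We identify a polynomial of degree at most $D$ with its coefficient vector, so that $\langle\phi(z),P\rangle=P(z)$.

Divide the $d$ coordinates into $J=n/\eta^2$ *blocks* of length $d_0$, leaving the rest unused. To sample $(x,y)$, choose $y$ uniformly, encrypt it, sign the ciphertext, and form the record $z$. Place $\phi(z)$ in a uniformly random block, with zeros elsewhere. The distribution of $x$ is $\mathcal P$. The blocks serve only to make every classifier accurate, rather than the average one.

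## 4. THE RANDOMIZED DEFENSE

### 4.1 Decrypting with a Random Polynomial

A sum of $m$ random residues typically wraps around the modulus only about $\sqrt m$ times, so a polynomial of degree $\tilde O(\sqrt m)$ can usually decrypt. This idea appears in [9, 10, 24]. Under queries it is not enough, because the attacker could measure both the number of wraps and the noise $e\cdot\nu$, and these depend on the key. We hide both, using linear secret sharing [23], zero-sum masks on a graph [7], and Gaussian noise rerandomization [16].

Identify $\{1,\dots,2m\}$ with the vertices of a hypercube, and orient its edges arbitrarily. To draw the polynomial $Q$:

1. Sample a fresh key $e$. Choose $\kappa\in\mathbb F_q^{2m}$ uniformly subject to $\sum_u\kappa_u\hat c_u=e\cdot c$ for all $c$.
2. For each edge $f$, independently choose a uniform $j_f\in\mathbb F_q$, a uniform table $G_f:\mathbb F_q\to\mathbb F_q$, and a table $\Xi_f:\mathbb F_q\to\mathbb Z$ of independent $\mathcal N(0,\sigma'^2)$ values rounded to the nearest integer.
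3. For each vertex $u$, let $T_u(z)$ be the integer in $(-q/2,q/2)$ congruent to
$$\kappa_u\hat c_u+\sum_{f\text{ leaving }u}(G_f+\Xi_f)(H_{j_f}(z))-\sum_{f\text{ entering }u}G_f(H_{j_f}(z)).$$
4. With $T=\sum_uT_u$, let
$$Q=-\prod_{i=0}^{2K-1}\big((2i+1)^2q^2-16T^2\big).$$

Each $T_u$ depends on $\lceil\log q\rceil$ bits of $z$ and $\log 2m$ hash values. We write it as a polynomial by summing, over all settings of these arguments, its value times the monomial indicating that setting. This gives $\deg T_u\le\lceil\log q\rceil+\log2m$ and $|T_u|=2^{O(\log^2n)}$. Consequently
$$\deg Q\le D_0,\qquad |Q|\le2^{\tilde O(\sqrt n)}. \tag{3}$$
The masks $G_f$ cancel in $T$, so by (2) every genuine record satisfies
$$T(z)= y\lfloor q/2\rfloor+e\cdot\nu+\sum_f\Xi_f(H_{j_f}(z))\pmod q. \tag{4}$$

**Lemma 4.1.** *For every genuine record $z$ with label $y$, we have $(2y-1)Q(z)\ge1$ with probability $1-n^{-\omega(1)}$.*

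**Lemma 4.2.** *Given $r\le\tau$ distinct genuine records $z_1,\dots,z_r$ and their openings, but no trapdoor, one can sample in time $\mathrm{poly}(n)$ a vector close in distribution to $(Q(z_1),\dots,Q(z_r))$.*

Lemma 4.2 holds for every list of records, including one selected by the attacker. Moreover, $\tau$ may be much larger than the degree of $Q$, since it affects that degree only through $\log q$.

### 4.2 Restricting the Attacker's Queries

We now define the test that limits a query to $\tau$ records. The following polynomials, called *identities*, have degree at most three and vanish on all valid records.

1. For each leaf $b$, the polynomial $X_{b,0,0}+X_{b,0,1}-1$, and the polynomials $X_{b,0,i}(X_{b,j,a}-\mathbf 1[a=i])$ for $i\in\{0,1\}$ and all $j,a$.
2. For each node $v$ with children $v_0,v_1$, and all $j,a_0,a_1,a$, the polynomial
$$X_{v_0,j,a_0}X_{v_1,j,a_1}\big(X_{v,j,a}-\mathbf 1[a=a_0+j^{|v_0|}a_1]\big).$$
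3. For each assignment violating a validity constraint, the product of the at most three variables $X_{b,0,i}$ indicating that assignment.

A *check* is an identity multiplied by a monomial of degree at most $D-3$.

**Definition 4.1.** *Let $x\in\mathbb R^{d_0}$. A variable is* live *if it occurs in a monomial $M$ with $|x_M|>\delta$. The vector $x$ is* tame *if fewer than $\tau q/2$ variables are live and $|\langle x,P\rangle|\le\delta$ for every check $P$.*

**Lemma 4.3.** *Given a tame rational $x$, one can deterministically compute in polynomial time a set $S$ of at most $\tau$ valid records, and coefficients $\mu_z$, such that every polynomial $P$ of degree at most $D_0$ satisfies*
$$\Big|\langle x,P\rangle-\sum_{z\in S}\mu_zP(z)\Big|\le|P|\,q^D\delta.$$

The coordinates of $x$ may have either sign, so the lemma also covers attempts to conceal many records by making their features cancel.

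### 4.3 The Classifiers

To draw the weights of one block, draw $Q$ and *mark* each variable independently with probability $\rho=\eta/(8\ell q)$. A monomial is marked if it contains a marked variable. The weights are the coefficients of
$$R^2Q+R\sum_MZ_MM+R^7\Big(\sum_{\text{checks }P}Z'_PP+\sum_{M\text{ marked}}Z''_MM\Big), \tag{5}$$
where $M$ ranges over monomials of degree at most $D$, and all $Z,Z',Z''$ are independent standard Gaussians. Draw the blocks independently and give the unused coordinates weight zero, obtaining $w\in\mathbb R^d$. A *fresh classifier* is
$$h(x)=\mathbf 1[\,\lfloor w\rceil\cdot x>1/2\,],$$
where $\lfloor w\rceil$ rounds each coordinate. Its weights have magnitude at most $R^8$, so they have $O(\log^2d)$ bits.

The first term of (5) computes the label. The last usually vanishes on an honest input, but overwhelms the first on any query that is not tame. The middle term conceals the approximation error in Lemma 4.3.

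**Lemma 4.4.** *Except with negligible probability, a fresh classifier satisfies $\Pr_{(x,y)}[h(x)\ne y]\le\eta$.*

**Lemma 4.5.** *There is a polynomial-time simulator that takes the verification key, a list of ciphertexts with openings, and a query $x\in\mathbb Q^d$. On each input, it either produces a valid signature on a ciphertext outside the list, or samples a bit close in distribution to $h(x)$ for a fresh classifier $h$.*

The scheme of Theorem 2.2 consists of $k$ such classifiers, with the coins of $h_i$ supplied by the pseudorandom function. Until an index repeats, the attacker effectively faces a fresh classifier at each query. Lemma 4.5 then shows that its queries can be answered without the trapdoor.

### 4.4 Discussion

The acceptance probability $F=\frac1k\sum_ih_i$ is a one-hidden-layer threshold network whose output weights sum to one. Repeated queries evaluate it anywhere to any inverse-polynomial accuracy. Theorem 2.2 therefore shows that such networks, when their width is unrestricted, cannot be learned distribution-free in polynomial time from these noisy value queries. This is so even though the target belongs to the class and is within $\epsilon$ of a single unit.

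Our construction has three limitations. The distribution is cryptographic, the margins are superpolynomially small, and the security proved is at most quasi-polynomial in the dimension. The theorem rules out a general efficient attack on randomized linear classifiers, but it does not say that a given natural task can be protected.

## 5. CONCLUSION

We asked whether randomizing among accurate linear classifiers can prevent reverse engineering, and found that the answer depends on their number. Polynomially many never suffice, whatever the probabilities. Under subexponential LWE, any superpolynomial number can suffice, and uniform randomization then gives nearly perfect accuracy together with nearly the largest possible error for the attacker. It remains open whether this can be achieved with inverse-polynomial margins, or with security exponential in a power of the dimension.

## APPENDIX

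## A. PROOF OF THEOREM 2.1

Let $F=\sum_ip_ih_i$. Away from the at most $k$ distinct decision hyperplanes, $F$ is a constant plus one step function for each hyperplane. No integer point lies on any of these hyperplanes. Repeated queries estimate $F$ to any inverse-polynomial accuracy, and we repeat enough times that all estimates below are correct with probability $0.995$.

The attacker draws a sample from $\mathcal P$ and maintains a sum $F_0$ of the steps found so far, initially zero. It estimates $G=F-F_0$ on the sample to within $\gamma/100$. Suppose the estimates at $x$ and $x'$ differ by more than $\gamma/8$, so that $|G(x)-G(x')|>\gamma/10$. A new step is then found as follows.

*Separating the crossings.* Replace $x$ by $\tilde x=x+(\zeta,\zeta^2,\dots,\zeta^d)$ for a sufficiently small $\zeta=2^{-\mathrm{poly}(d,B)}$. This crosses no hyperplane. If distinct hyperplanes with affine forms $U,U'$ met the segment from $\tilde x$ to $x'$ at the same point, the nonzero affine function $U'(x')U-U(x')U'$ would vanish there and at $x'$, hence at $\tilde x$. Its value at $\tilde x$ is a nonzero polynomial in $\zeta$ with coefficients in $\frac14\mathbb Z$ of polynomial length, so this is impossible for our $\zeta$.

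Parametrize the segment by $[0,1]$. The crossing parameters are distinct rationals of polynomial length. For a large enough $L=\mathrm{poly}(d,B)$, the grid of odd multiples of $2^{-L}$ avoids them, surrounds them, and separates them from one another.

*Finding a step.* Let $\xi=\gamma/(100kL)$. Recursively halve the grid, estimating the increment of $G$ on each interval to within $\xi$. Retain an interval only if the estimate exceeds $2\xi$ in absolute value. A retained interval contains a crossing, so at most $k$ are retained at each level. The discarded intervals account for a total increment of at most $2kL\cdot3\xi<\gamma/10$. Hence some interval between consecutive grid points is retained. It contains exactly one crossing, at which $G$ jumps by more than $\xi$. For large enough $L$, continued fractions recover the crossing point $u$ exactly.

*Recovering its hyperplane.* Every other hyperplane is at distance at least $2^{-\mathrm{poly}(d,B)}$ from $u$. Put $v=x'-\tilde x$. Take a sufficiently short segment through $u$ in direction $v$, and translate it by a much smaller $\zeta'$ along coordinate $i$. The translated segment crosses only the desired hyperplane. If $w$ is its normal, the crossing is at parameter $-\zeta'w_i/(w\cdot v)$. Binary search and continued fractions recover this number for each $i$, which determines the hyperplane.

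Estimate the jump to within $\xi/2$ and add the step to $F_0$. The remaining jump is too small for this hyperplane to be found again, so there are at most $k$ rounds.

At termination, adding a constant to $F_0$ gives a function $\hat F$ within $\gamma/4$ of $F$ on the sample. We may take all estimates to be multiples of $\xi/10$, so for a fixed scheme there are only $(k/\xi)^{O(k)}$ possible outputs. By a union bound, a polynomial sample ensures with probability $0.995$ that $\Pr_{x\sim\mathcal P}[|\hat F(x)-F(x)|>\gamma/4]\le\gamma/2$. Thresholding $\hat F$ at $1/2$ then has error at most $\mathbb E[\min(F,1-F)]+\gamma$, and the first term is the smallest possible error. □

## B. PROOF OF LEMMA 4.1

We use the following observation here and in Appendix C. Put independent uniform elements of $\mathbb F_q$ on the edges of an oriented tree, adding each at its tail and subtracting it at its head. The resulting vector on the vertices is uniform among vectors with sum zero, because the map from edge values to such vectors is a bijection.

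Apply this to a spanning tree of the hypercube and the values $G_f(H_{j_f}(z))$. Conditional on everything else, $(T_u(z))_u$ is uniform subject to its sum modulo $q$. Any $2m-1$ of its entries are therefore independent and uniform on the integers in $(-q/2,q/2)$. Hoeffding's inequality gives
$$\Pr[|T(z)|>Kq]\le2\exp(-(K-1)^2/m)=n^{-\omega(1)}.$$

There are at most $m^2$ edges. Except with negligible probability, $|e\cdot\nu|\le m^6$ and the last sum in (4) has magnitude at most $m^8\tau$. Thus $|T(z)|$ is within $q/5$ of $(i+y/2)q$ for some integer $i\ge0$. When $|T(z)|\le Kq$, exactly $2i+y$ factors in the product defining $Q(z)$ are negative, and none is zero. Hence $Q(z)$ is a nonzero integer with sign $2y-1$. □

## C. PROOF OF LEMMA 4.2

The sampler first draws the positions $j_f$. Call $f$ *good* if $H_{j_f}$ is injective on $z_1,\dots,z_r$, and *bad* otherwise. Edges are bad independently, each with probability at most $\tau^2\ell/q\le m^{-9}$. So the probability of $m$ or more bad edges is at most $(m^2)^mm^{-9m}$, which is negligible. Assume there are fewer.

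The graph of good edges then has a component $\Gamma$ with more than $m$ vertices. Indeed, any set $U$ containing at most half of the vertices of a hypercube has at least $|U|$ boundary edges. If all components had at most $m$ vertices, summing over them would give at least $2m/2=m$ bad edges. Fix a spanning tree of good edges in $\Gamma$, and an edge $f_0$ of this tree.

*Terms outside $\Gamma$.* Let $O$ consist of $\kappa_u$ for $u\notin\Gamma$, the tables $G_f$ for $f$ outside the tree, and the tables $\Xi_f$ for $f\ne f_0$. The constraint on $\kappa$ is a Vandermonde system in which any $m$ columns span $\mathbb F_q^m$. Since $|\Gamma|>m$, the vector $(\kappa_u)_{u\notin\Gamma}$ is uniform for every $e$. Thus $O$ can be sampled without the trapdoor, and it is independent of $(e,\Xi_{f_0})$. It determines $T_u(z_i)$ for all $u\notin\Gamma$ and all $i$.

*The sums modulo $q$.* Let $N$ be the matrix whose $i$th row consists of the first $m-1$ coordinates of the noise vector of $z_i$. By (4), the residues of $T(z_1),\dots,T(z_r)$ are determined by $O$, the openings, and the vector
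$$Ne'+\big(\Xi_{f_0}(H_{j_{f_0}}(z_i))\big)_{i\le r}.$$
Since $f_0$ is good and $Ne'$ is integral, this vector is distributed as $\lfloor Ne'+Y\rceil$, with $Y\sim\mathcal N(0,\sigma'^2I)$ independent of $e'$.

The operator norm of $N$ is at most $n\sqrt{\tau m}\le\sigma'/\sigma$. We may therefore write $Y=NY_1+Y_2$ for independent
$$Y_1\sim\mathcal N(0,\sigma^2I),\qquad Y_2\sim\mathcal N(0,\sigma'^2I-\sigma^2NN^\top).$$
By Lemma 3.1(ii), $Ne'+Y=N(e'+Y_1)+Y_2$ is close to $\mathcal N(0,\sigma'^2I+\sigma^2NN^\top)$. The sampler knows $N$, so it draws from this Gaussian and rounds.

*Terms inside $\Gamma$.* Condition on everything except the tables $G_f$ on the tree. All tree edges are good, so the values $G_f(H_{j_f}(z_i))$ are independent and uniform over both $f$ and $i$. By the observation in Appendix B, the vectors $(T_u(z_i))_{u\in\Gamma}$ are independent over $i$, and each is uniform subject to
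$$\sum_{u\in\Gamma}T_u(z_i)= T(z_i)-\sum_{u\notin\Gamma}T_u(z_i)\pmod q.$$
The sampler already has the right-hand sides and draws these vectors accordingly. It now has all the integers $T_u(z_i)$, from which it computes each $Q(z_i)$. □

## D. PROOF OF LEMMA 4.3

Call a polynomial *$r$-null* if it can be written as $\sum_ic_iM_iI_i$, where each $I_i$ is an identity or a variable that is not live, each $M_i$ is a monomial of degree at most $r$, and $\sum_i|c_i|\le q^r$. Two facts are immediate, the first from tameness.

- **(N1)** If $P$ is $r$-null and $r\le D-3$, then $|\langle x,P\rangle|\le q^D\delta$.
- **(N2)** For $r'\ge1$, a sum of at most $q$ terms $\pm MP$, with each $P$ being $r$-null and each $M$ a monomial of degree at most $r'$, is $(r+r')$-null.

A substring $\omega$ at a node $v$ determines a value $X(\omega)$ for every variable $X$ belonging to $v$ or to one of its descendants.

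**Lemma D.1.** *For each node $v$ of height $i$, one can compute a set $S_v$ of at most $\tau$ substrings, and a variable $E_\omega$ for each $\omega\in S_v$, such that*
$$1-\sum_{\omega\in S_v}E_\omega\qquad\text{and}\qquad E_\omega(X-X(\omega)) \tag{6}$$
*are $5i$-null for all $\omega\in S_v$ and all variables $X$ in the subtree of $v$.*

*Proof.* At a leaf $b$, take $S_b=\{0,1\}$ and $E_\omega=X_{b,0,\omega}$. Up to sign, the polynomials (6) are identities.

Now let $v$ have children $v_0,v_1$ whose polynomials (6) are $r$-null. Let $S'=S_{v_0}\times S_{v_1}$. For $\omega=(\omega_0,\omega_1)\in S'$, put $W_\omega=E_{\omega_0}E_{\omega_1}$, where each factor is the variable supplied by the corresponding child.

*Step 1: combining the lists.* By (N2), the polynomial
$$1-\sum_{\omega\in S'}W_\omega=\Big(1-\sum_{\omega_0}E_{\omega_0}\Big)+\sum_{\omega_0}E_{\omega_0}\Big(1-\sum_{\omega_1}E_{\omega_1}\Big)$$
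is $(r+3)$-null. So is $W_\omega(X-X(\omega))$ when $X$ is in the subtree of either child.

For $X=X_{v,j,a}$, let $U_0$ and $U_1$ be the variables at $(v_0,j)$ and $(v_1,j)$ that equal 1 on $\omega$. Then $W_\omega(X-X(\omega))$ equals
$$W_\omega U_0U_1(X-X(\omega))+W_\omega(1-U_0)(X-X(\omega))+W_\omega U_0(1-U_1)(X-X(\omega)).$$
The first term is $W_\omega$ times an identity of type 2. The other two are multiples of the $r$-null polynomials $E_{\omega_0}(1-U_0)$ and $E_{\omega_1}(1-U_1)$, and each multiplier has at most two monomials, of degree at most three. So $W_\omega(X-X(\omega))$ is $(r+3)$-null in this case too.

*Step 2: reducing the degree.* By tameness, fewer than $q/2$ values of $j$ have more than $\tau$ live variables among the $X_{v,j,a}$. Fewer than $\tau^4\ell/2\le q/2$ values of $j$ make $H_{v,j}$ noninjective on $S'$. Choose the least $j$ of neither kind, and put $E_\omega=X_{v,j,H_{v,j}(\omega)}$ for $\omega\in S'$.

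Injectivity gives $E_\omega(\omega')=\mathbf 1[\omega=\omega']$ for $\omega'\in S'$. Therefore
$$E_\omega-W_\omega=E_\omega\Big(1-\sum_{\omega'\in S'}W_{\omega'}\Big)+\sum_{\omega'\in S'}W_{\omega'}\big(E_\omega-E_\omega(\omega')\big),$$
which is $(r+4)$-null by Step 1.

*Step 3: pruning the list.* Let $S_v$ consist of those $\omega\in S'$ for which $E_\omega$ is live. Our choice of $j$ gives $|S_v|\le\tau$. Moreover,
$$1-\sum_{S_v}E_\omega=\Big(1-\sum_{S'}W_\omega\Big)+\sum_{S'}(W_\omega-E_\omega)+\sum_{S'\setminus S_v}E_\omega,$$
$$E_\omega(X-X(\omega))=(E_\omega-W_\omega)(X-X(\omega))+W_\omega(X-X(\omega)).$$
Both are $(r+5)$-null. Every use of (N2) above involves at most $2\tau^2+5\le q$ terms. □

*Proof of Lemma 4.3.* Let $S^*$ be the list at the root, and put $r=5\log\ell$. For a monomial $M=X_1\cdots X_g$,
$$M-M(z)=\sum_{i=1}^gX_1(z)\cdots X_{i-1}(z)\,(X_i-X_i(z))\,X_{i+1}\cdots X_g. \tag{7}$$
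If $z\in S^*$ is invalid, some identity $I$ of type 3 has $I(z)=1$. Then $E_z=E_zI-E_z(I-I(z))$ is $(r+3)$-null by (6) and (7).

Let $S$ be the set of valid records in $S^*$. For every monomial $M$ of degree at most $D_0$,
$$M-\sum_{z\in S}M(z)E_z=M\Big(1-\sum_{z\in S^*}E_z\Big)+\sum_{z\in S^*}E_z(M-M(z))+\sum_{z\in S^*\setminus S}M(z)E_z.$$
After expansion by (7), the right side has at most $1+\tau D_0+\tau\le q$ terms. It is therefore $(r+3+D_0)$-null, and $r+3+D_0=D-3$. Set $\mu_z=\langle x,E_z\rangle$. Fact (N1) gives the stated bound for $M$, and linearity gives it for $P$. □

## E. PROOF OF LEMMA 4.4

Fix a genuine record $z$ and a block. With probability at least $1-(2\ell-1)q\rho\ge1-\eta/4$, no variable that equals 1 on $z$ is marked. All marked monomials then vanish on $z$, as do all checks.

The middle term of (5) and the rounding contribute at most $Rnd+d<R^2/2$ in magnitude, except with negligible probability. By Lemma 4.1, the record is therefore misclassified with probability at most $\eta/2$.

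The error rates of the $J$ blocks are thus independent random variables in $[0,1]$, each with mean at most $\eta/2$. The overall error is their average. By Hoeffding's inequality, it exceeds $\eta$ with probability at most $\exp(-J\eta^2/2)=\exp(-n/2)$. □

## F. PROOF OF LEMMA 4.5

Discard the unused coordinates of $x$. If the remainder is zero, answer 0. Otherwise we simulate the real score $w\cdot x$. Since it scales linearly, we may assume $\|x\|_\infty=1$ and undo the scaling afterwards.

Let $x^1,\dots,x^J$ be the blocks of $x$, and let $Q^1,\dots,Q^J$ be their polynomials. Conditional on these polynomials and on the marks, the score is Gaussian with mean $R^2\sum_i\langle x^i,Q^i\rangle$ and variance
$$V=R^2\|x\|_2^2+R^{14}\sum_i\Big(\sum_{\text{checks }P}\langle x^i,P\rangle^2+\sum_{M\text{ marked in block }i}(x^i_M)^2\Big).$$
The marks are independent of the polynomials, and the simulator can draw them and compute $V$. Changing the mean of a Gaussian of variance $V$ by $\Delta$ changes its distribution by at most $|\Delta|/\sqrt V$.

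*Case I: some block is not tame.* Either a check has magnitude greater than $\delta$ on that block, or at least $\tau q/2$ of its variables are live. In the latter event, a live variable is marked except with probability $\exp(-\rho\tau q/2)=\exp(-n)$. So, except with negligible probability, $\sqrt V\ge R^7\delta=R^4$.

By (3), the mean has magnitude at most $R^3$. The simulator draws from $\mathcal N(0,V)$, incurring a further distance of at most $1/R$.

*Case II: every block is tame.* Apply Lemma 4.3 to each block, obtaining sets $S_i$ and coefficients $\mu^i_z$. If any of these records contains a ciphertext outside the given list, output that ciphertext and the signature in the record. Otherwise all the records are genuine, with known openings.

Replace the mean by
$$R^2\sum_i\sum_{z\in S_i}\mu^i_zQ^i(z).$$
This changes it by at most $R^2J\,2^{\tilde O(\sqrt n)}q^D\delta\le1$. As $\sqrt V\ge R$, the distance incurred is at most $1/R$. The simulator samples the values $Q^i(z)$ by Lemma 4.2, independently for each block, and then draws the Gaussian.

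Finally, undo the scaling and compare the simulated score with $1/2$. Rounding the weights changes the true score by at most $d\|x\|_\infty$, whereas its conditional standard deviation is at least $R\|x\|_\infty$. Rounding therefore changes the label with probability at most $d/R$, which is negligible. □

## G. PROOF OF THEOREM 2.2

The setup algorithm generates $A$, its trapdoor, the signature keys, and a seed for the pseudorandom function. The $j$th coin used to draw $h_i$ is the value of that function at $(i,j)$. Both the sampler for $\mathcal P$ and the map $i\mapsto h_i$ run in time $\mathrm{poly}(d)$.

*Part (a).* With truly random coins, Lemma 4.4 and a union bound show that all $k$ classifiers have error at most $\eta$ with respect to $y$, except with negligible probability. A circuit of size $k\cdot\mathrm{poly}(d)<2^n$ can estimate all these errors to within $\eta/3$, with negligible failure probability. By pseudorandomness, the actual classifiers therefore all have error at most $2\eta$ with respect to $y$, except with negligible probability. Each then disagrees with $h_1$ on at most a $4\eta\le\epsilon$ fraction of inputs.

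*Part (b).* Fix an attacker of size $t\le\epsilon\sqrt k$. After it outputs $g$, draw a new pair $(x^*,y^*)$, and say that it *wins* if $g(x^*)=y^*$. We modify this experiment in five steps. Each resulting experiment can be implemented with size $\mathrm{poly}(t,d)=2^{o(n^\alpha)}$.

1. Replace the pseudorandom function by a random function. The winning probability changes negligibly.

2. Answer every query with a fresh classifier. The two experiments can be coupled to agree unless an index repeats, which has probability at most $t^2/k\le\epsilon^2$.

3. Keep a list of the ciphertexts and openings of the inputs given to the attacker so far. Answer queries using Lemma 4.5, and stop if the simulator produces a signature. Until then, each answer can be coupled with the answer in Step 2 with negligible failure probability. If the experiment stops, it has produced a signature on a message that was never signed. The experiment can be run with only the verification key and a signing oracle, so this has probability at most $2^{-n}$. The total change is negligible.

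4. The trapdoor is no longer used. Replace $A$ by a uniform matrix, which is a negligible change by Lemma 3.1.

5. In the ciphertext of $x^*$, replace $A^\top s^*+\nu^*$ by a uniform vector. A distinguisher given $A$ and this vector can run the entire experiment, since it can generate the signature keys and all earlier ciphertexts itself. By Assumption 2.1, the change is at most $2^{-n^\alpha}$.

In the final experiment, $y^*$ is independent of $(g,x^*)$, so the attacker wins with probability at most $1/2$. In the original experiment it therefore wins with probability at most $1/2+\epsilon^2+2^{-n^\alpha}+2^{-\Omega(n)}$. Together with part (a), this gives
$$\Pr[g(x^*)\ne h_i(x^*)]\ge\Pr[g(x^*)\ne y^*]-\Pr[h_i(x^*)\ne y^*]\ge\frac12-\epsilon^2-2\eta-2^{-n^\alpha}-2^{-\Omega(n)}.$$
For large $d$ the right side is at least $1/2-\epsilon$. □

## H. PROOF OF COROLLARY 2.3

Take the largest $k$ allowed in Theorem 2.2. The scheme is described by $\mathrm{poly}(n)$ bits, namely $A$, the trapdoor, the verification key and the seed. Assign one unused coordinate to each bit. Modify $\mathcal P$ so that with probability $\eta$ it outputs the unit vector of a uniformly random such coordinate. Let $\bar h$ be $h_1$ with the weight on each such coordinate set to the corresponding bit. The true label of the unit vector is then that bit.

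The learner tries to read the description from $\mathrm{poly}(d)$ labeled examples. If it obtains one, it estimates the error of the described scheme to within $\epsilon/4$ on new examples, and outputs the scheme if the estimate is at most $\epsilon/2$. Otherwise it finds a consistent linear classifier by linear programming. By the usual VC bound, its output has error at most $\epsilon$ with high probability on every task.

On the modified tasks, the learner recovers the description with probability $1-o(1)$ and accepts it, since that scheme has error at most $5\eta$. The deployed classifiers have weight zero on the new coordinates, and the new inputs can be sampled without any secret. An attack on the modified task thus yields an attack on the original one with polynomial overhead. By Theorem 2.2, its expected error is at least $(1-\eta)(1/2-\epsilon)-o(1)=1/2-o(1)$. □
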